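# Multi-Weight Matrix Completion from Subspace Priors without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract**—In matrix completion, a low-rank matrix must be rebuilt from a small random set of its entries, and estimates of its column and row spaces are often available beforehand. The multi-weight guarantee of Ardakani, Rahmani and Daei uses such priors, but its sample size is still proportional to the coherence of the unknown matrix. For a coherent matrix it can demand every entry. We remove coherence from the bound. For arbitrary priors whose principal angles with the true spaces are below $90^\circ$, we recover an $n\times n$ matrix of rank $r$ from
$$O\Big(n\log n\sum_{k=1}^r\big[\sec^2\theta_u(k)+\sec^2\theta_v(k)\big]\Big)$$
independently sampled entries. The sampling probabilities are computed from the priors, with one weight per direction, and the optimal weights have a closed form. Uniform sampling also works, and then only the coherence of the priors matters. For an approximately low-rank matrix, the error is governed by the Frobenius norm of the residual and does not grow as the sampling rate falls. Over a wide range of angles, we prove a matching lower bound for all sampling probabilities and all estimators.

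## I. Introduction

Let $X\in\mathbb R^{n\times n}$ be close to a matrix of rank $r$. Each position $(i,j)$ enters a set $\Omega$ independently with probability $p_{ij}$. We observe $\Omega$ and
$$Y=\mathcal R_\Omega(X+E),\qquad \mathcal R_\Omega(Z):=\sum_{(i,j)\in\Omega}\frac{Z_{ij}}{p_{ij}}\,e_ie_j^T,\tag{1}$$
where $E$ is noise. The usual estimate of $X$ minimizes the nuclear norm among the matrices that fit the data [2]. It needs few entries when $X$ is incoherent, meaning that its singular vectors are spread over many coordinates.

In seismic interpolation, a neighboring frequency band supplies estimates of the column and row spaces [3]. In recommendation systems, an earlier version of the rating matrix does the same [4]. Let $\widetilde U,\widetilde V\in\mathbb R^{n\times r'}$, with $r'\ge r$, be orthonormal bases of such estimates. Ardakani, Rahmani and Daei [1] study the program
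$$\min_Z\ \|Q_uZQ_v\|_*\quad\text{s.t.}\quad\|Y-\mathcal R_\Omega(Z)\|_F\le e.\tag{2}$$
Here $Q_u=I-\widetilde U(I-\Lambda)\widetilde U^T$ and $Q_v=I-\widetilde V(I-\Gamma)\widetilde V^T$, and the diagonal matrices $\Lambda,\Gamma$ have entries in $(0,1]$. Their guarantee keeps the incoherence assumption of the problem without priors. We show that the priors can replace this assumption.

### A. Contributions

1. *No coherence.* Theorem 2 gives exact recovery from the number of entries stated in the abstract. When the angles are bounded away from $90^\circ$, this is $O(nr\log n)$ for every matrix and every pair of priors. Both coherence factors of [1] and its second logarithm disappear.
2. *Smaller error.* Let $X_{r^+}$ be the residual after rank-$r$ truncation. For the same angles, and for noise independent of $\Omega$, the error is $O(\|X_{r^+}\|_F+\|E\|_F)$. The residual term in [1] is $\|X_{r^+}\|_*/\sqrt p$, where $p$ is the sampling rate.
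3. *Optimality.* Theorem 3 shows that the sample size has the right order, including its dependence on each angle.

The estimator is a sequence of convex programs different from (2). Some change is necessary: Proposition 1 gives rank-one matrices for which (2) needs order $n^2$ entries, whatever its weights and sampling probabilities.

### B. Prior Arts and Key Differences

Aravkin et al. [3] introduced subspace weights into matrix completion. Eftekhari, Yang and Wakin [4] proved a guarantee with one weight per subspace, and [1], [5] allow one weight per direction. The bounds in [4] and [1] are at least of order $\eta nr\log n$, where $\eta$ is the coherence of the unknown matrix. Improving on Ding and Chen [8], Hariri [9] and Yan et al. [10] have since reached that order with no prior. López [6] and Yang and Ma [7] use priors to lower the sample size further, but their error bounds contain a term caused by the inaccuracy of the prior.

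Coherent matrices can be completed by sampling according to their leverage scores, as shown by Chen et al. [11]. Hariri [12] obtained the optimal order $nr\log n$ when the scores are known, and also treated coordinatewise upper bounds on them. A subspace prior gives no useful upper bounds of this kind. A unit vector at angle $\theta$ from the prior may place mass $\sin^2\theta$ on any coordinate outside its support. Our sampling probabilities can therefore be far below the true scores.

Kelner et al. [13] replace incoherence by a regularity condition, which holds for some coherent matrices, including those of Proposition 1. They use $nr^{1+o(1)}$ entries, up to logarithms of the dimension and the accuracy, and amplify the noise by $r^{1.5+o(1)}$. Their condition requires that no vector in the singular spaces be concentrated on a small fraction of the coordinates. We make no such assumption.

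Several ideas in the proof are borrowed. Rebuilding a matrix from a left and a right sketch is the generalized Nyström method [14], [15]; we use a norm-constrained form of it. Reducing an error with independent batches comes from the golfing scheme of Gross [16], and working through the spectrum scale by scale appears in [19]. We also use the metric median described in [17]. Adding noise so that data can be reused is a device from adaptive data analysis [18].

### C. Outline and Notations

Section II recalls the theorem of [1] and a limit of program (2). Section III gives the estimator and its guarantee, Section IV gives the lower bound, and Section V concludes. The proofs are in the appendices.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Distances between matrices are Frobenius distances, and linear maps on matrices carry the induced operator norm. The map $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero, and $\mathcal I$ is the identity map. For orthonormal bases $U,V$, let $T(U,V)$ be the space of matrices $UF+GV^T$, and let $\mathcal P_T$ be the orthogonal projection onto such a space $T$. A standard Gaussian matrix has independent $N(0,1)$ entries. The symbol $\lesssim$ hides an absolute constant, and $n\ge2$ throughout.

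## II. Multi-Weight Nuclear Norm Minimization

Let $X_r$ be a truncated SVD of $X$ with rank $r\ge1$, and let $X_{r^+}=X-X_r$. Let $U,V$ be orthonormal bases of the column and row spaces of $X_r$.

**Definition 1.** The coherence of a $d$-dimensional subspace with orthogonal projector $P$ is $(n/d)\max_i\|Pe_i\|^2$. Let $\eta$ be the larger of the coherences of $\operatorname{span}U$ and $\operatorname{span}V$. Define $\breve\eta$ in the same way from $\operatorname{span}[U,\widetilde U]$ and $\operatorname{span}[V,\widetilde V]$.

The principal angles $\theta_u(1)\ge\dots\ge\theta_u(r)$ have the singular values of $U^T\widetilde U$ as their cosines, and likewise for $\theta_v$. The prior bases are *aligned* if, for suitable $U$ and $V$,
$$U^T\widetilde U=[\operatorname{diag}(\cos\theta_u)\ \ 0],\qquad V^T\widetilde V=[\operatorname{diag}(\cos\theta_v)\ \ 0].$$
We write
$$S_u:=\sum_{k=1}^r\sec^2\theta_u(k),\qquad S_v:=\sum_{k=1}^r\sec^2\theta_v(k).$$

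In [1], the weights are chosen from aligned bases and known angles. We quote its main result for comparison only.

**Theorem 1** ([1, Theorem 2]). *Let $p_{ij}=p$ and $\|\mathcal R_\Omega(E)\|_F\le e$. A solution $\widehat X$ of (2) satisfies*
$$\|\widehat X-X\|_F\lesssim\frac{\|X_{r^+}\|_*}{\sqrt p}+e\sqrt{pn},\tag{3}$$
*provided that $\alpha_6\le1/4$ and*
$$1\ge p\gtrsim\max\{\log(\alpha_4n),1\}\,\frac{\eta r\log n}{n}\,\max\Big\{\alpha_5^2\Big(1+\frac{\breve\eta}{\eta}\Big),1\Big\}.\tag{4}$$
*The quantities $\alpha_4,\alpha_5,\alpha_6$ are explicit functions of the weights and the angles, built from maxima over the principal directions.*

Since $\eta$ can be as large as $n/r$, condition (4) may be impossible to meet. A better analysis of (2) would not remove this obstacle.

**Proposition 1.** *Let $n$ be even and $0<\theta<90^\circ$. Let both priors be spanned by the indicator of the first $n/2$ coordinates. For any probabilities $p_{ij}$, there is a rank-one $X$ with $\theta_u(1)=\theta_v(1)=\theta$ such that, when $E=0$ and $e=0$,*
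$$\mathbb P\{X\text{ solves (2) for some choice of weights}\}\le\frac{8\sum_{i,j}p_{ij}}{n^2\sin^2\theta}.$$

*Proof.* See Appendix D.

## III. Coherence-Free Weighting

### A. The Weights

Choose nonnegative diagonal matrices $W_u,W_v\in\mathbb R^{r'\times r'}$ and set
$$\Phi:=\widetilde UW_u,\quad\Psi:=\widetilde VW_v,\quad a_i:=\|\Phi^Te_i\|^2,\quad b_j:=\|\Psi^Te_j\|^2,\quad\omega:=\|\Phi\|\|\Psi\|.$$
The weights are *admissible* if
$$\|\Phi^TUx\|\ge\|x\|\quad\text{and}\quad\|\Psi^TVx\|\ge\|x\|\qquad\text{for all }x\in\mathbb R^r.\tag{5}$$
Admissible weights exist exactly when all principal angles are below $90^\circ$. Our sampling condition is
$$p_{ij}\ge\min\big\{1,\ C\,(a_i+b_j+1/n)\log n\big\},\qquad C=3\cdot10^5.\tag{6}$$

### B. The Estimator

Put $O:=\mathcal P_\Omega(X+E)$, which is known from (1), and
$$K:=\lceil60\log_2n\rceil,\qquad L:=n^{32},\qquad q_{ij}:=\min\{1,\,2400(a_i+b_j+1/n)\}.$$
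Ties in a convex program are broken by least Frobenius norm, and ties between indices by least index.

*Batches.* By (6), $p_{ij}\ge\pi_{ij}:=1-(1-q_{ij})^K$. Retain each observed position with probability $\pi_{ij}/p_{ij}$. For each retained position, draw $K$ independent Bernoulli$(q_{ij})$ variables conditioned on not all being zero. Put the position in $\Omega_t$ if the $t$th variable is one. The resulting sets $\Omega_1,\dots,\Omega_K\subseteq\Omega$ are independent samples with probabilities $q_{ij}$. Let $\mathcal R_t$ be the operator in (1) for $\Omega_t$ and $q_{ij}$. The batches are drawn once and reused throughout.

*Filling map.* The following map rebuilds a matrix from its sketches $\Phi^TZ$ and $Z\Psi$:
$$\mathcal F(Z):=\widehat A\,\Phi^TZ,\qquad\widehat A\in\operatorname*{argmin}_{A\in\mathbb R^{n\times r'},\ \|A\|\le1}\|(A\Phi^T-I)Z\Psi\|_F.\tag{7}$$

*Sweep.* From a starting point $Z_0$, compute
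$$Z_t=\mathcal F\big(Z_{t-1}+\mathcal R_t(O-Z_{t-1})\big),\qquad t=1,\dots,K.\tag{8}$$
For each $t$, take the smallest ball centered at $Z_t$ that contains more than half of $Z_1,\dots,Z_K$. Let $\mathcal S(Z_0)$ be the center of the smallest of these balls.

*Stages.* If $O=0$, take $\rho_0=0$ and let all iterates be zero. Otherwise, set $X^{(0)}=0$ and let $\rho_0$ be the least integer power of two with $\rho_0\ge L\|O\|_F$. At stage $m\ge0$, write $Z=X^{(m)}$ and $\rho=\rho_m:=2^{-m}\rho_0$.

1. Let $\widehat U,\widehat V$ hold the singular vectors of $Z$ whose singular values exceed $L\rho$, and let $\widehat T=T(\widehat U,\widehat V)$. Let $Z'$ solve
$$\min\big\{\|\mathcal P_\Omega Z'-O\|_F:\ Z'\in\widehat T,\ \|Z'-\mathcal P_{\widehat T}Z\|_F\le\rho\big\}.\tag{9}$$
2. If the value of (9) exceeds $3\rho/L$, replace $Z'$ by $\mathcal S(Z+\rho G)$, where $G$ is a fresh standard Gaussian matrix.
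3. Set $X^{(m+1)}=Z'$ if $\|Z'-Z\|_F\le2\rho$. Otherwise set $X^{(m+1)}=Z$.

Step 3 makes the iterates converge, and we call their limit $\widehat X$. Each stage uses one SVD and at most $K+1$ convex programs. The procedure does not take the rank or the noise level as an input.

### C. The Guarantee

**Theorem 2.** *Fix $X$, the priors, and admissible weights with $\omega\le n$. Let $E$ be deterministic, or random and independent of $\Omega$. If (6) holds, then with probability at least $1-n^{-10}$,*
$$\|X^{(m)}-X_r\|_F\le\max\big\{2^{-m}\rho_0,\ 2000\,\omega\,\|X_{r^+}+E\|_F\big\}\qquad\text{for all }m\ge0.\tag{10}$$
*In particular,*
$$\|\widehat X-X\|_F\lesssim\omega\,\big(\|X_{r^+}\|_F+\|E\|_F\big),\tag{11}$$
*and $\widehat X=X$ when $X$ has rank $r$ and $E=0$.*

*Proof.* See Appendix B.

With equality in (6), the expected number of observations is at most
$$Cn\,(\|W_u\|_F^2+\|W_v\|_F^2+1)\log n.$$
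If $\omega>n$, this bound exceeds $n^2$ and one may as well observe every entry.

**Remark 1 (Optimal weights).** For aligned bases, (5) says that the $k$th weight is at least the secant of the $k$th angle. Hence
$$W_u=\operatorname{diag}\big(\sec\theta_u(1),\dots,\sec\theta_u(r),0,\dots,0\big),\tag{12}$$
and the analogous $W_v$, minimize every $a_i$ and $b_j$ at once. They give
$$\sum_{i,j}p_{ij}\lesssim n(S_u+S_v)\log n,\qquad\omega=\sec\theta_u(1)\sec\theta_v(1).\tag{13}$$
Upper bounds on the angles may replace their exact values. If only a common bound $\theta$ is known, then $W_u=W_v=(\sec\theta)I$ is admissible in any bases and needs $O(nr'\sec^2\theta\log n)$ entries.

**Remark 2 (Uniform sampling).** Let $\theta$ be the largest angle. Let $\widetilde\eta$ be the larger of the coherences of the spans of the first $r$ columns of the aligned bases $\widetilde U$ and $\widetilde V$. With the weights (12), Theorem 2 applies to $p_{ij}=p$ whenever
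$$1\ge p\gtrsim\frac{\widetilde\eta\,r\log n}{n\cos^2\theta}.$$
Unlike $\eta$ and $\breve\eta$ in (4), $\widetilde\eta$ is computed from the prior bases. In Proposition 1 it equals 2. For fixed $\theta$, our estimator thus needs $O(n\log n)$ uniform entries where (2) needs order $n^2$.

**Remark 3 (Noise).** Under uniform sampling, a fixed $E$ has $\mathbb E\|\mathcal R_\Omega(E)\|_F^2=\|E\|_F^2/p$. The term $\|E\|_F$ in (11) therefore corresponds to $e\sqrt p$, which is smaller than the noise term of (3) by a factor $\sqrt n$. Noise chosen after seeing $\Omega$ is covered by a weaker bound.

**Corollary 1.** *In Theorem 2, allow $E$ to depend on $\Omega$, and assume $\|\mathcal P_\Omega E\|_F\le\varepsilon$ for a known $\varepsilon>0$. Add independent $N(0,\varepsilon^2/\log n)$ variables to the observed entries before running the estimator. With probability at least $1-n^{-4}$,*
$$\|\widehat X-X\|_F\lesssim\omega\big(\|X_{r^+}\|_F+n\varepsilon/\sqrt{\log n}\big).$$

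*Proof.* See Appendix B.

**Remark 4 (Limits of the comparison).** Theorem 2 does not subsume Theorem 1 in every regime. For an incoherent matrix, coherence-based bounds can be better when an angle approaches $90^\circ$, or when the priors are coherent and sampling must be uniform. For noise adapted to $\Omega$, Corollary 1 with $\varepsilon=pe$ gives $\omega\sqrt{pn/\log n}$ times the noise term of (3). Exact recovery here means geometric convergence from one finite sample, with the convex subproblems solved exactly. We have not optimized the constants or run numerical experiments.

## IV. Optimality Results

The next theorem allows any sampling probabilities and any estimator, with no limit on computation. Both may use the aligned prior bases and the exact angles.

**Theorem 3.** *Let $0<\xi<1$ and $n^\xi\ge8$. Prescribe angles $\theta_u(k),\theta_v(k)\in(0,90^\circ)$ for $k\le r$, and let $\theta_{\min}$ be the smallest. Assume*
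$$\max\{S_u,S_v\}\le n^{1-\xi}\sin^2\theta_{\min}.$$
*There are prior bases $\widetilde U,\widetilde V\in\mathbb R^{n\times r}$ with the following property. Suppose that*
$$\sum_{i,j}p_{ij}\le\frac{\xi}{50}\,n(S_u+S_v)\log n.$$
*Then for every estimator there is a rank-$r$ matrix, with the prescribed angles and with $\widetilde U,\widetilde V$ aligned, that it recovers from noiseless data with probability at most $\exp(-n^{\xi/4}/2)$.*

*Proof.* See Appendix D.

For fixed $\xi$, the count (13) is therefore optimal up to a constant throughout this range, in the worst case over priors.

**Remark 5 (Several weights against one).** Take $r'=r$ with $2\le r\le n^{1/3}$ and $n$ large. On each side, let one angle have $\sec^2\theta=r$ and let the others be at most $45^\circ$. The weights (12) need $O(nr\log n)$ entries. A sampler that knows only the largest angle must also handle the case where all angles equal it. By Theorem 3, it needs order $nr^2\log n$ entries in the worst case.

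## V. Conclusion

Subspace priors can take the place of incoherence in matrix completion. Weighting each prior direction by the secant of its principal angle gives recovery from $O(n(S_u+S_v)\log n)$ entries, and this order is optimal in the range of Theorem 3. We do not know whether the bound for noise adapted to the sample can be brought down to the bound for independent noise in this setting.

## Appendix A: Required Lemmas and Background

Assume the hypotheses of Theorem 2. By conditioning, we may treat $E$ as fixed. Write
$$M:=X_r,\qquad N:=X_{r^+}+E,\qquad\nu:=50\,\omega\|N\|_F,\qquad T:=T(U,V).$$
Then $O=\mathcal P_\Omega(M+N)$. The lemmas below are proved in Appendix C.

### A. One Sweep

By (5), we have $\|\Phi\|,\|\Psi\|\ge1$. The matrices $A_u:=U(\Phi^TU)^\dagger$ and $A_v:=V(\Psi^TV)^\dagger$ have spectral norm at most one, and they satisfy $A_u\Phi^TU=U$ and $A_v\Psi^TV=V$. Define
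$$\mathcal J(Z):=A_u\Phi^TZ+Z\Psi A_v^T-A_u\Phi^TZ\Psi A_v^T.$$
Since $Z-\mathcal J(Z)=(I-A_u\Phi^T)Z(I-\Psi A_v^T)$, the linear map $\mathcal J$ fixes every element of $T$. It is used only in the analysis. Define also the seminorm
$$\|\Delta\|_w:=\|\Phi^T\Delta\|_F+2\|\Delta\Psi\|_F+2\|\Phi^T\Delta\Psi\|_F\le5\omega\|\Delta\|_F.$$

**Lemma 1.** *For $\mathcal G\in\{\mathcal F,\mathcal J\}$ and every $\Delta$, we have $\|\mathcal G(M+\Delta)-M\|_F\le\|\Delta\|_w$.*

**Lemma 2.** *For every fixed $H$, we have $\mathbb E\|(\mathcal R_t-\mathcal I)H\|_w^2\le\|H\|_F^2/128$.*

**Lemma 3.** *Fix $Z_0$ and $\tau>0$ with $\tau\ge\nu$. Run (8) as written, or with $\mathcal J$ in place of $\mathcal F$. Except with probability at most*
$$2^{-K}\max\{1,\|Z_0-M\|_F^2/\tau^2\},$$
*more than half of $Z_1,\dots,Z_K$ lie within $\tau$ of $M$. For the run with $\mathcal F$, this implies $\|\mathcal S(Z_0)-M\|_F\le3\tau$.*

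### B. Reusing the Batches

Lemma 3 needs a starting point independent of the batches. The Gaussian perturbation in Step 2 removes this need at any one radius.

**Lemma 4.** *Fix $\rho>0$ with $\rho\ge8\nu$. Given the batches, let*
$$f(Z):=\mathbb P_G\{\|\mathcal S(Z+\rho G)-M\|_F>\rho/2\}.$$
*Then $\mathbb E\sup_{\|Z-M\|_F\le\rho}f(Z)\le n^{-25}$.*

There are infinitely many radii, so a union bound over all of them is not available. The next two lemmas show that (9) handles all but a few.

**Lemma 5.** *With probability at least $1-2n^{-12}$, every $Z\in\mathbb R^{n\times n}$ satisfies*
$$\|Z-M\|_F\le2\nu+\frac L{36}\Big(\|\mathcal P_\Omega Z-O\|_F+2\|\mathcal P_{T^\perp}Z\|_F\Big).\tag{14}$$

Call $\rho>0$ *critical* if one of the numbers $\sigma_1(M),\dots,\sigma_r(M),\|N\|_F$ lies in $[\rho/(nL),\,4nL^3\rho]$. This property does not depend on the sample.

**Lemma 6.** *Suppose that $\|Z-M\|_F\le\rho$, and let $Z'$ solve (9).*

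*(a) We have $\|\mathcal P_{T^\perp}Z'\|_F\le3\rho/L$.*

*(b) If $\rho\ge8\nu$ and $\rho$ is not critical, the value of (9) is at most $3\rho/L$.*

## Appendix B: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Each positive number in the definition of a critical radius contributes an interval of radii whose endpoints have ratio $4n^2L^4=4n^{130}$. The number of critical powers of two is therefore at most
$$(r+1)(130\log_2n+3)\le266\,n\log_2n\le n^{11}.$$

Fix a critical power of two $\rho\ge8\nu$. Consider the event that the estimator reaches radius $\rho$ with an iterate within $\rho$ of $M$, performs a sweep, and obtains a point farther than $\rho/2$ from $M$. The matrix $G$ in this sweep is independent of the batches and the iterate. By Lemma 4, the event has probability at most $n^{-25}$.

Hence, with probability at least $1-2n^{-12}-n^{-14}\ge1-n^{-10}$, none of these events occurs and (14) holds. Assume this from now on.

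We claim that
$$\|X^{(m)}-M\|_F\le\rho_m\ \text{ and }\ \rho_m\ge8\nu\quad\Longrightarrow\quad\|X^{(m+1)}-M\|_F\le\rho_{m+1}.\tag{15}$$
Write $\rho=\rho_m$. If the value of (9) is at most $3\rho/L$, then (14) and Lemma 6(a) give
$$\|Z'-M\|_F\le2\nu+\frac L{36}\cdot\frac{9\rho}L\le\frac\rho2.$$
Otherwise $\rho$ is critical by Lemma 6(b), and the sweep returns a point $Z'$ within $\rho/2$ of $M$. In both cases $\|Z'-X^{(m)}\|_F\le3\rho/2$, so Step 3 accepts $Z'$. This proves (15).

Suppose first that $\|M\|_F\le\rho_0$. Let $m_*$ be the first index with $\rho_{m_*}<8\nu$, and let $m_*=\infty$ if there is none. By (15), $\|X^{(m)}-M\|_F\le\rho_m$ for all $m\le m_*$. By Step 3, the later iterates move a total distance of at most $4\rho_{m_*}$. Their error is therefore at most $5\rho_{m_*}\le40\nu$.

Suppose next that $\|M\|_F>\rho_0$, which includes the case $O=0$. Taking $Z=0$ in (14) gives $\|M\|_F\le2\nu+\rho_0/36$, and so $\|M\|_F\le4\nu$. Every iterate has norm at most $4\rho_0$, so its error is at most $20\nu$.

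Since $40\nu=2000\,\omega\|N\|_F$, this proves (10). Letting $m\to\infty$ and adding $\|X_{r^+}\|_F$ gives (11). ∎

*Proof of Corollary 1.* Put $s=\varepsilon/\sqrt{\log n}$ and write the added noise as $s\mathcal P_\Omega G$. Call a run unsuccessful if
$$\|\widehat X-X_r\|_F>2000\,\omega(\|X_{r^+}\|_F+10ns).$$
Let $h(\Omega)$ be the conditional probability of this event when $E=0$. Gaussian concentration gives $\mathbb P\{\|G\|_F>10n\}\le\exp(-40n^2)\le n^{-10}$. Theorem 2, applied with noise $sG$, then gives $\mathbb Eh(\Omega)\le2n^{-10}$.

Now condition on $\Omega$ and the actual $E$. The data are Gaussian, with mean shifted by $\mathcal P_\Omega E$. The likelihood ratio against the case $E=0$ has second moment $\exp(\|\mathcal P_\Omega E\|_F^2/s^2)\le n$. By Cauchy–Schwarz, the conditional failure probability is at most $\sqrt{nh(\Omega)}$. By Jensen's inequality, its mean is at most $\sqrt{2n^{-9}}\le n^{-4}$. ∎

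## Appendix C: Proofs of Lemmas 1–6

*Proof of Lemma 1.* For $\mathcal J$, use linearity, $\mathcal J(M)=M$, and $\|A_u\|,\|A_v\|\le1$.

For $\mathcal F$, put $\delta=\|\Delta\Psi\|_F+\|\Phi^T\Delta\Psi\|_F$. Every $A$ with $\|A\|\le1$ satisfies $\|(A\Phi^T-I)\Delta\Psi\|_F\le\delta$. Since $(A_u\Phi^T-I)M=0$, the minimum in (7) at $Z=M+\Delta$ is at most $\delta$. It follows that
$$\|(\widehat A\Phi^T-I)M\Psi\|_F\le2\delta.$$
Using $M=M\Psi A_v^T$, we get
$$\mathcal F(M+\Delta)-M=\widehat A\Phi^T\Delta+(\widehat A\Phi^T-I)M\Psi A_v^T.$$
The norm of the right side is at most $\|\Phi^T\Delta\|_F+2\delta=\|\Delta\|_w$. ∎

*Proof of Lemma 2.* The entries of $\Delta=(\mathcal R_t-\mathcal I)H$ are independent and centered, with variances $(q_{ij}^{-1}-1)H_{ij}^2$. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\|\Delta\|_w^2&\le9\,\mathbb E\big(\|\Phi^T\Delta\|_F^2+\|\Delta\Psi\|_F^2+\|\Phi^T\Delta\Psi\|_F^2\big)\\&=9\sum_{i,j}(q_{ij}^{-1}-1)H_{ij}^2\,(a_i+b_j+a_ib_j).\end{aligned}$$
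The terms with $q_{ij}=1$ vanish. In the other terms $a_i<1$, so $a_i+b_j+a_ib_j\le2(a_i+b_j)\le q_{ij}/1200$. Finally, $9/1200\le1/128$. ∎

*Proof of Lemma 3.* Let $d_t=\|Z_t-M\|_F$, and let $\mathbb E_t$ denote expectation given the first $t-1$ batches. The argument of the map in (8) equals
$$M+N+(\mathcal R_t-\mathcal I)(M+N-Z_{t-1}).$$
Lemmas 1 and 2, together with $\tau\ge50\,\omega\|N\|_F$, give
$$\mathbb E_td_t^2\le50\,\omega^2\|N\|_F^2+\frac{\|N\|_F^2+d_{t-1}^2}{32}\le\frac{\tau^2+d_{t-1}^2}{32}.$$
Put $x_t=\max\{1,d_t^2/\tau^2\}$ and $\beta_t=\mathbf 1\{d_t>\tau\}$. Then
$$\mathbb E_t\big[16^{\beta_t}x_t\big]\le1+16\,\mathbb E_td_t^2/\tau^2\le2x_{t-1}.$$
Iterating and using $x_K\ge1$ gives $\mathbb E\,16^{\beta_1+\dots+\beta_K}\le2^Kx_0$. By Markov's inequality,
$$\mathbb P\{\beta_1+\dots+\beta_K\ge K/2\}\le2^{-K}x_0.$$

If more than half of the iterates are within $\tau$ of $M$, the ball selected by the sweep has radius at most $2\tau$. Two majorities intersect, so this ball contains one of those iterates. Its center is therefore within $3\tau$ of $M$. ∎

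*Proof of Lemma 4.* The starting point $M+\rho G$ is independent of the batches. Lemma 3 with $\tau=\rho/6\ge\nu$ gives
$$\mathbb Ef(M)\le2^{-K}(1+36n^2)\le n^{-52}.$$
Now fix the batches, so that $\mathcal S$ is a deterministic map. If $\|Z-M\|_F\le\rho$, the likelihood ratio of $Z+\rho G$ against $M+\rho G$ has second moment $\exp(\|Z-M\|_F^2/\rho^2)\le3$. Cauchy–Schwarz gives $f(Z)\le\sqrt{3f(M)}$ for all such $Z$. Taking expectations gives the bound $\sqrt{3n^{-52}}\le n^{-25}$. ∎

*Proof of Lemma 5.* Let $\mathcal M_t=\mathcal J(\mathcal I-\mathcal R_t)$ and $\mathcal M_{t,s}=\mathcal M_t\cdots\mathcal M_{s+1}$, with $\mathcal M_{t,t}=\mathcal I$. By Lemmas 1 and 2, $\mathbb E\|\mathcal M_tH\|_F^2\le\|H\|_F^2/4$ for every fixed $H$. Apply this successively to each of the $n^2$ matrices $e_ie_j^T$, and bound the operator norm by the Hilbert–Schmidt norm. This gives
$$\mathbb E\|\mathcal M_{t,s}\|\le n\,2^{s-t}.$$
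By Markov's inequality, except with probability at most $4n2^{-K/2}+n^{-12}$,
$$\sum_{K/2<t\le K}\|\mathcal M_{t,0}\|\le\frac12,\qquad\sum_{1\le s\le t\le K}\|\mathcal M_{t,s}\|\le2Kn^{13}.\tag{16}$$

Run (8) with $\mathcal J$ from $Z_0=M$. Except with probability at most $2^{-K}$, some $t>K/2$ has $\|Z_t-M\|_F\le\nu$. This follows from Lemma 3 when $N\ne0$, and all iterates equal $M$ when $N=0$. The exceptional probabilities sum to at most $2n^{-12}$. Outside these events, fix such a $t$.

Let $Z\in T$. Since $\mathcal J(Z)=Z$,
$$Z_s-Z=\mathcal M_s(Z_{s-1}-Z)+\mathcal J\mathcal R_s(O-Z),$$
and therefore
$$Z_t-Z=\mathcal M_{t,0}(M-Z)+\sum_{s=1}^t\mathcal M_{t,s}\,\mathcal J\mathcal R_s(O-Z).$$
We have $\|\mathcal J\|\le5\omega\le5n$. Also $\|\mathcal R_s(O-Z)\|_F\le n\|\mathcal P_\Omega Z-O\|_F$, because $q_{ij}\ge1/n$ and $\Omega_s\subseteq\Omega$. By (16),
$$\|M-Z\|_F\le\nu+\tfrac12\|M-Z\|_F+10Kn^{15}\|\mathcal P_\Omega Z-O\|_F.$$
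Since $K\le n^6$ and $720\le n^{10}$, we have $20Kn^{15}\le L/36$. This proves (14) for $Z\in T$. For general $Z$, apply this case to $\mathcal P_TZ$ and use the triangle inequality with $L/36\ge1$. ∎

*Proof of Lemma 6.* Write $\Pi_u=I-UU^T$ and $\Pi_v=I-VV^T$. Define $\widehat\Pi_u,\widehat\Pi_v$ in the same way from $\widehat U,\widehat V$.

(a) We have $\widehat U=Z\widehat V\widehat\Sigma^{-1}$, where $\widehat\Sigma$ holds the singular values above $L\rho$. Since $\Pi_uZ=\Pi_u(Z-M)$, it follows that $\|\Pi_u\widehat U\|\le1/L$. Likewise $\|\Pi_v\widehat V\|\le1/L$. As $\mathcal P_{\widehat T}Z=\widehat U\widehat U^TZ$,
$$\|\mathcal P_{T^\perp}\mathcal P_{\widehat T}Z\|_F=\|\Pi_u\widehat U\widehat U^T(Z-M)\Pi_v\|_F\le\rho/L.$$
The matrix $D=Z'-\mathcal P_{\widehat T}Z$ lies in $\widehat T$, so $D=\widehat U\widehat U^TD+\widehat\Pi_uD\widehat V\widehat V^T$. Hence $\|\mathcal P_{T^\perp}D\|_F\le2\|D\|_F/L\le2\rho/L$. Adding the two bounds proves (a).

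(b) The matrix $\mathcal P_{\widehat T}M$ is feasible in (9). Its objective value is at most $\|N\|_F+\|\widehat\Pi_uM\widehat\Pi_v\|_F$. Since $\|N\|_F\le\rho$ and $\rho$ is not critical, $\|N\|_F\le\rho/L$.

Split the SVD of $M$ as $M_++M_-$, with singular values above $4nL^3\rho$ and below $\rho/(nL)$ respectively. Then $\|M_-\|_F\le\rho/L$. Both $\|\widehat\Pi_uM\|$ and $\|M\widehat\Pi_v\|$ are at most $L\rho+\rho\le2L\rho$. The identity $M_+=MM_+^\dagger M$ now gives
$$\|\widehat\Pi_uM_+\widehat\Pi_v\|_F\le\sqrt n\,\frac{(2L\rho)^2}{4nL^3\rho}\le\frac\rho L.$$
The three contributions sum to at most $3\rho/L$. ∎

## Appendix D: Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* By transposition, assume $S:=S_u\ge S_v$. The hypotheses give $r\le S\le n/8$.

*The priors.* Choose disjoint sets of rows $I_1,\dots,I_r$ with
$$|I_k|=\Big\lceil\frac{n\sec^2\theta_u(k)}{4S_u}\Big\rceil.$$
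Each has at least two elements, and together they have at most $n/4+r\le n/2$. Let $\widetilde u_k$ be the normalized indicator of $I_k$. Define disjoint blocks of columns and vectors $\widetilde v_k$ in the same way from $\theta_v$ and $S_v$. At least $n/2$ columns lie in no block. Call these columns free.

*A rarely sampled rectangle.* The mass of a set of positions is the sum of its $p_{ij}$. Put $c=\xi/25$, so that the total mass is at most $cnS\log n$. For some $k$, writing $I=I_k$ and $\theta=\theta_u(k)$, the rows in $I$ have mass at most $cn\sec^2\theta\log n$.

Let $J$ consist of the $t=\lceil n^{\xi/2}\rceil\le n/2$ free columns with least mass in these rows. Then $I\times J$ has mass at most
$$w:=2ct\sec^2\theta\log n.$$
Let $I'$ consist of the $\lceil|I|\cos^2\theta\rceil$ rows of $I$ with least mass in $J$. Since $|I|\cos^2\theta\ge n/(4S)\ge2$, the mass of $I'\times J$ is at most $2w\cos^2\theta=4ct\log n$.

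At least $|I|-|I'|+1\ge|I|\sin^2\theta$ rows of $I$ have as much mass in $J$ as the heaviest row of $I'$. So every $(i,j)\in I'\times J$ satisfies
$$p_{ij}\le\frac{w}{|I|\sin^2\theta}\le8ct\,n^{-\xi}\log n\le16c\,n^{-\xi/2}\log n\le\frac12.$$
The last step uses $\log n\le\frac{3}{4\xi}n^{\xi/2}$.

For $j\in J$, let $z_j$ be the probability that $I'\times\{j\}$ contains no observation. We have $1-x\ge4^{-x}$ on $[0,1/2]$. Jensen's inequality therefore gives
$$\sum_{j\in J}z_j\ge t\,4^{-4c\log n}\ge n^{\xi/4}.\tag{17}$$

*The matrices.* Choose a unit vector $u_k$ supported in $I'$ with $\langle u_k,\widetilde u_k\rangle=\cos\theta$. It exists because $|I'|\ge2$ and $\sqrt{|I'|/|I|}\ge\cos\theta$. For $l\ne k$, choose unit vectors $u_l,v_l$ supported in their own blocks, at the prescribed angles to $\widetilde u_l,\widetilde v_l$. With independent uniform signs $\zeta_j$, put
$$v_k=\cos\theta_v(k)\,\widetilde v_k+\frac{\sin\theta_v(k)}{\sqrt t}\sum_{j\in J}\zeta_je_j,\qquad X=\sum_{l=1}^ru_lv_l^T.$$
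The supports on each side are disjoint. Thus every choice of signs gives a rank-$r$ matrix with the prescribed angles and aligned priors. Different choices give different matrices.

The sign $\zeta_j$ affects only the entries in $I'\times\{j\}$. If $h$ of these sets contain no observation, the corresponding signs remain uniform given the data. Any estimator then succeeds with probability at most $2^{-h}$. By independence of the columns and (17), its average success probability is at most
$$\prod_{j\in J}(1-z_j/2)\le\exp(-n^{\xi/4}/2).$$
Some fixed choice of signs has success probability no larger than this average. ∎

*Proof of Proposition 1.* Let $y$ be the normalized indicator of the first $n/2$ coordinates. For $i,j>n/2$, put
$$u=\cos\theta\,y+\sin\theta\,e_i,\qquad v=\cos\theta\,y+\sin\theta\,e_j,\qquad X=uv^T.$$
If $X$ solves (2), the objective has a subgradient $D$ at $X$ that is supported on $\Omega$. It has the form $D=Q_uHQ_v$, where $H$ is a subgradient of the nuclear norm at $(Q_uu)(Q_vv)^T$. Hence $\|D\|\le1$ and, with $\kappa=\|Q_vv\|/\|Q_uu\|$,
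$$Dv=\kappa\,Q_u^2u,\qquad D^Tu=\kappa^{-1}Q_v^2v.$$
Since $Q_ue_i=e_i$ and $Q_ve_j=e_j$, we get $(Dv)_i=\kappa\sin\theta$ and $(D^Tu)_j=\kappa^{-1}\sin\theta$. One of these is at least $\sin\theta$. Every row and column of $D$ has norm at most one, so Cauchy–Schwarz gives
$$\sum_{l:(i,l)\in\Omega}v_l^2+\sum_{l:(l,j)\in\Omega}u_l^2\ge\sin^2\theta.\tag{18}$$
This necessary condition does not involve the weights.

Choose $i$ and $j$ independently and uniformly from the last $n/2$ coordinates. Then $\mathbb Eu_l^2\le2/n$ and $\mathbb Ev_l^2\le2/n$ for every $l$. The left side of (18) therefore has mean at most $8n^{-2}\sum_{k,l}p_{kl}$. The same bound holds for some fixed pair $(i,j)$, and Markov's inequality finishes the proof. ∎

## References

[1] H. S. Fazael Ardakani, N. Rahmani, and S. Daei, "Multi-weight matrix completion with arbitrary subspace prior information," arXiv:2111.00235, 2021.

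[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, no. 6, 2009.

[3] A. Aravkin, R. Kumar, H. Mansour, B. Recht, and F. J. Herrmann, "Fast methods for denoising matrix completion formulations, with applications to robust seismic data interpolation," *SIAM J. Sci. Comput.*, vol. 36, no. 5, 2014.

[4] A. Eftekhari, D. Yang, and M. B. Wakin, "Weighted matrix completion and recovery with prior subspace information," *IEEE Trans. Inf. Theory*, vol. 64, no. 6, 2018.

[5] H. S. Fazael Ardakani, S. Daei, A. Amini, M. Skoglund, and G. Fodor, "Subspace-informed matrix completion," arXiv:2405.07890, 2024.

[6] O. López, "Near-optimal weighted matrix completion," arXiv:2203.16446, 2022.

[7] Y. Yang and C. Ma, "Sample-efficient inductive matrix completion with noise and inexact side-information," arXiv:2605.17189, 2026.

[8] L. Ding and Y. Chen, "Leave-one-out approach for matrix completion: Primal and dual analysis," *IEEE Trans. Inf. Theory*, vol. 66, no. 11, 2020.

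[9] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[10] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[11] Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, "Completing any low-rank matrix, provably," *J. Mach. Learn. Res.*, vol. 16, 2015.

[12] E. Hariri, "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139, 2026.

[13] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," arXiv:2308.03661, 2023.

[14] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," in *Proc. STOC*, 2009.

[15] Y. Nakatsukasa, "Fast and stable randomized low-rank matrix approximation," arXiv:2009.11392, 2020.

[16] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

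[17] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, vol. 17, 2016.

[18] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in *Proc. STOC*, 2015.

[19] M. Hardt and M. Wootters, "Fast matrix completion without the condition number," arXiv:1407.4070, 2014.
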